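# Characterization of Partition-Respecting Submodular Base Polytopes with Optimal Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which generalized submodular base polytopes (GSBPs) have face centers that are constant on the blocks of the corresponding ordered partitions. Saha (2020) introduced this *partition-respecting* property to unify decomposition algorithms for cardinality-based polytopes and single machine scheduling polytopes. We show that these two families are its only examples. We then allow a face center to be a weighted average, with weights chosen block by block, and obtain a complete classification: the submodular function must be a symmetric multiaffine polynomial, or *blossom*, evaluated at the endpoints of $n$ overlapping intervals. This class contains the polytopes of filter ordering, conservative $k$-of-$n$ testing, and ranking under random participation. Up to translation and scaling, it also contains every base polytope of a strictly submodular function that is inscribed in a quadric. We count the facets of the cone of these inscribed polytopes and prove that membership in it is coNP-complete. Finally, we decompose any point of any blossom GSBP into at most $n$ extreme points using $O(n^2)$ arithmetic operations and $n-1$ function evaluations. All three bounds are optimal.

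## 1. Introduction

Many randomized policies are designed through their expectations. An online learner, a scheduler or a ranking system first selects a point of a polytope, and must then realize it as a lottery over extreme points. For several polytopes whose extreme points are indexed by permutations, this takes only quadratic time. The algorithms were found in different communities, yet many rely on the same fact: a suitable average over the orderings of a block treats all members of the block equally.

**Related Works.** Quadratic-time decompositions are known for the permutahedron (Yasutake et al., 2011), cardinality-based base polytopes (Suehiro et al., 2012), and the single machine scheduling polytope (SMSP) (Hoeksma et al., 2016). Saha (2020) places these in the class of partition-respecting GSBPs. Under additional symmetry assumptions, that paper decomposes a point in $O(n^2T(f))$ or $O(n^3T(f))$ time, where $T(f)$ is the cost of one evaluation.

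In a separate line of work, Condon et al. (2009) give quadratic algorithms for filter ordering, one of which uses at most $n$ permutations. Hellerstein et al. (2011) treat conservative $k$-of-$n$ testing. Their explicit output has $O(n^2)$ permutations and takes $O(n^3)$ time, and reducing it to $n$ permutations costs more. Kletti et al. (2022) give an $O(n^3)$ decomposition for a polytope of exposures in rankings.

On the geometric side, Manecke and Sanyal (2020, 2022) show that the inscribed polytopes with a given normal fan form a polyhedral cone, and that each is generated from one vertex by reflections. They compute this cone for the braid fan and the round sphere. They also classify the quadrics for which restrictions of reflection arrangements are inscribable.

These results lead to the following questions. *Is there any partition-respecting GSBP besides the two known families? Which GSBPs appear if face centers may be weighted? Can all of them be decomposed as fast as the permutahedron?*

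**Contributions.**

1. **Classification (Sec. 4).** A GSBP is partition-respecting for some weighting of its face centers if and only if it is a blossom GSBP (Thm. 8).
2. **Uniform centers (Sec. 4).** With uniform weights, only cardinality-based polytopes and SMSPs remain (Thm. 9).
3. **Inscribed polytopes (Sec. 4.1).** We give a closed formula for every strictly submodular function whose base polytope is inscribed in a quadric (Thm. 10). For distinct weights the corresponding cone has dimension $n$ but $2^{n-2}$ facets. Deciding membership is coNP-complete (Thm. 11).
4. **Optimal decomposition (Sec. 5).** Every blossom GSBP admits a decomposition into $n$ extreme points with $O(n^2)$ operations and $n-1$ evaluations (Thms. 12 and 13). No symmetry assumption is needed. For conservative $k$-of-$n$ testing, this realizes a given feasible load vector by $n$ permutations in $O(n^2)$ total time, for every $k$. A single ordering can be sampled with $O(n\log n)$ operations (Thm. 14).

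**Organization.** Sec. 2 states the problem and Sec. 3 introduces blossom GSBPs. Sec. 4 contains the structural results, Sec. 5 the algorithms, and Sec. 6 concludes. Complete proofs are in the appendices.

## 2. Preliminaries and Problem Statement

**Notations.** Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and $\mathbf w\in\mathbb R^n$ has positive entries. All set functions vanish on $\emptyset$. We write $A+i$ for $A\cup\{i\}$ and $w(S)=\sum_{i\in S}w_i$. For distinct $i,j\notin A$, put

$$\mu_i(A)=\frac{f(A+i)-f(A)}{w_i},\qquad \kappa_{ij}(A)=\frac{f(A+i)+f(A+j)-f(A)-f(A+i+j)}{w_iw_j}.$$

Thus
$$\mu_i(A+j)=\mu_i(A)-w_j\kappa_{ij}(A).\tag{1}$$

The function $f$ is *submodular* if all $\kappa_{ij}(A)\ge0$, and *strictly submodular* if all are positive. For an ordering $\pi$ of $[n]$, define $\mathbf e^\pi$ by $e_i^\pi=\mu_i(A)$, where $A$ is the set of predecessors of $i$. Running times count arithmetic operations and comparisons.

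**Definition 1 (GSBP; Saha, 2020)** *For submodular $f$,*
$$B(f,\mathbf w)=\Big\{\mathbf x\in\mathbb R^n:\ \sum_{i\in S}w_ix_i\le f(S)\ \ \forall S\subset[n],\quad \sum_{i=1}^nw_ix_i=f([n])\Big\}.$$

By Edmonds (1970), the extreme points of $B(f,\mathbf w)$ are exactly the vectors $\mathbf e^\pi$.

**Definition 2 (Center rule)** *A center rule $D$ assigns to each nonempty $S\subseteq[n]$ a distribution $D_S$ on the orderings of $S$, with all probabilities positive. For an ordered partition $P=(S_1,\dots,S_d)$ of $[n]$, the face center $\mathbf c^{P,D}$ is the expectation of $\mathbf e^\pi$, where $\pi$ concatenates independent samples from $D_{S_1},\dots,D_{S_d}$.*

**Definition 3 (Respecting a rule)** *$B(f,\mathbf w)$ respects $D$ if every $\mathbf c^{P,D}$ is constant on each block of $P$ and nonincreasing from one block to the next. It is partition-respecting (Saha, 2020) if it respects the uniform rule.*

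### 2.1. Problem Statement

We want to find all pairs $(f,\mathbf w)$ for which $B(f,\mathbf w)$ respects the uniform rule, and all pairs for which it respects some rule. For these polytopes we also want to write a given point as a convex combination of few extreme points, using as few evaluations of $f$ as possible.

## 3. Blossom GSBPs

Given $\boldsymbol\ell\in\mathbb R^n$, let $\mathbf r=\boldsymbol\ell+\mathbf w$. For $S\subseteq[n]$, set $u_i^S=r_i$ if $i\in S$ and $u_i^S=\ell_i$ otherwise. These are the corners of a box. Hence every set function has a unique *interpolant*: a polynomial $F$, affine in each variable, with $F(\mathbf u^S)=f(S)$ for all $S$. This is a rescaling of the multilinear extension of Owen (1972). Let $s_d$ denote the elementary symmetric polynomial of degree $d$.

**Definition 4 (Blossom GSBP)** *The function $f$ is an $\boldsymbol\ell$-blossom if its interpolant is symmetric, that is, if*
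$$f(S)=\sum_{d=0}^na_d\,s_d(\mathbf u^S)\qquad\forall S\subseteq[n]$$
*for some reals $a_0,\dots,a_n$. The vector $\boldsymbol\ell$ is admissible if $\ell_i<r_j$ for all $i,j$. We call $B(f,\mathbf w)$ a blossom GSBP if $f$ is a submodular $\boldsymbol\ell$-blossom for some admissible $\boldsymbol\ell$. Blossoms with $\boldsymbol\ell=-\mathbf w/2$ are called central.*

The term *blossom* comes from spline theory (Ramshaw, 1989). The condition $f(\emptyset)=0$ determines $a_0$, so the $\boldsymbol\ell$-blossoms form a vector space of dimension $n$.

**Example 1 (Cardinality-based polytopes)** If all weights are equal, the central blossoms are exactly the functions of $|S|$.

**Example 2 (SMSP)** For $\boldsymbol\ell=-\mathbf w/2$ we have $s_1(\mathbf u^S)=w(S)-w([n])/2$ and $2s_2(\mathbf u^S)=s_1(\mathbf u^S)^2-\sum_iw_i^2/4$. Hence $f(S)=\alpha w(S)-\beta w(S)^2$ is a central blossom. It is submodular exactly when $\beta\ge0$. Here $\mu_i(A)=\alpha-2\beta(w(A)+w_i/2)$ is an affine function of the time at which job $i$ is half completed.

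**Example 3 (Ranking under random participation)** Let a random set $R$ contain each $i$ independently with probability $w_i\in(0,1]$. For concave $g$ with $g(0)=0$, put $f(S)=\mathbb E\,g(|S\cap R|)$. This is a submodular $\mathbf 0$-blossom, with interpolant
$$\sum_{T\subseteq[n]}g(|T|)\prod_{i\in T}u_i\prod_{i\notin T}(1-u_i).$$
Suppose the participants are served in the order $\pi$, and the $m$-th receives $g(m)-g(m-1)$. Then $e_i^\pi$ is the expected reward of $i$, given that $i$ participates.

For $g(m)=\min(m,k)$, the vectors $\mathbf e^\pi$ are the loads in conservative $k$-of-$n$ testing. The case $k=1$ gives filter ordering and the exposures of Kletti et al. (2022).

Being a blossom is a local property.

**Lemma 5 (Local identity)** *A set function $f$ is an $\boldsymbol\ell$-blossom if and only if, for all $A$ and distinct $i,j\notin A$,*
$$\mu_i(A)-\mu_j(A)=(\ell_i-\ell_j)\,\kappa_{ij}(A).\tag{2}$$

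When all $r_i$ coincide, (2) reads $\mu_i(A+j)=\mu_j(A+i)$. An identity of this type underlies the indexable functions of Lidbetter (2020).

**Lemma 6 (Swap rule)** *Let $f$ be an $\boldsymbol\ell$-blossom with $\boldsymbol\ell$ admissible. Suppose $i$ has predecessor set $A$ in $\pi$ and is immediately followed by $j$. Let $\pi'$ be obtained by swapping them. Then*
$$\kappa:=\kappa_{ij}(A)=\frac{e_i^\pi-e_j^\pi}{r_i-\ell_j},\qquad e_i^{\pi'}=e_i^\pi-w_j\kappa,\qquad e_j^{\pi'}=e_j^\pi+w_i\kappa,$$
*and the other coordinates are unchanged. Consequently, for each $\pi$, the map $f\mapsto\mathbf e^\pi$ is a linear bijection from the $\boldsymbol\ell$-blossoms to $\mathbb R^n$. If $f$ is submodular, then $\mathbf e^\pi$ is nonincreasing along $\pi$.*

## 4. Characterizing GSBPs that Respect a Center Rule

Every blossom has a weighted circular symmetry. For $k$-of-$n$ testing, the next identity is due to Condon et al. (2009) when $k=1$, and to Hellerstein et al. (2011, Lemma 3) for general $k$.

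**Lemma 7 (Weighted circular symmetry)** *Let $f$ be an $\boldsymbol\ell$-blossom. Let $S=\{i_1,\dots,i_m\}$ be disjoint from $A$, and put $i_0=i_m$. Let $\pi_k$ list $A$, then $(i_k,\dots,i_m,i_1,\dots,i_{k-1})$, then the remaining elements. For every $i\in S$,*
$$\sum_{k=1}^m\frac{r_{i_{k-1}}-\ell_{i_k}}{w(S)}\;e_i^{\pi_k}=\frac{f(A\cup S)-f(A)}{w(S)}.\tag{3}$$
*The coefficients on the left sum to one, and are positive if $\boldsymbol\ell$ is admissible.*

Our main theorem shows that blossoms are the only functions whose blocks can be balanced by a center rule.

**Theorem 8 (Classification)** *For submodular $f$, the following are equivalent.*

*(a) $B(f,\mathbf w)$ respects some center rule.*

*(b) For some center rule, all face centers are constant on blocks of size two.*

*(c) $B(f,\mathbf w)$ is a blossom GSBP.*

*For admissible $\boldsymbol\ell$, one rule serves all submodular $\boldsymbol\ell$-blossoms:*
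$$D_S(i_1,\dots,i_m)=\frac{r_{i_m}-\ell_{i_1}}{(m-1)!\,w(S)}.\tag{4}$$

**Proof (sketch):** Condition (b) gives (2) with unknown constants $t_{ij}$ in place of $\ell_i-\ell_j$. The top-degree terms of the interpolant force these constants to be differences, which yields $\boldsymbol\ell$. The converse follows from Lemma 7. The complete proof is in Appendix B. ∎

Uniform centers are much more restrictive, and the restriction already appears on blocks of size three.

**Theorem 9 (Characterization of partition-respecting GSBPs)** *$B(f,\mathbf w)$ is partition-respecting if and only if one of the following holds.*

*(i) All weights are equal, and $f(S)$ is a concave function of $|S|$.*

*(ii) $f(S)=\alpha w(S)-\beta w(S)^2$ for some $\alpha\in\mathbb R$ and $\beta\ge0$.*

**Remark 1** Family (i) is circular symmetric and family (ii) is reflexive symmetric in the sense of Saha (2020). So every partition-respecting GSBP already has one of the two symmetries assumed there. Theorem 9 also corrects the necessary conditions in Theorem 10 of that paper. The condition printed there for triples fails for $f(S)=w(S)$ with distinct weights, since its right-hand side is then zero.

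### 4.1. Central Blossoms and Inscribed Base Polytopes

For central blossoms, Lemma 6 is the law of an elastic collision between masses $w_i$ and $w_j$. Identity (2) becomes a real form of the discrete Cauchy–Riemann equation (see Bobenko et al., 2005). Conservation of energy puts all extreme points on an ellipsoid, and the converse also holds.

By a *quadric* in a hyperplane we mean the zero set of a polynomial of degree at most two that does not vanish identically on that hyperplane.

**Theorem 10 (Inscribed base polytopes)** *Let $n\ge3$ and let $g$ be strictly submodular. The extreme points of $B(g,\mathbf 1)$ lie on a quadric in the hyperplane $\sum_iy_i=g([n])$ if and only if there are $\mathbf w>0$ and $\mathbf b\in\mathbb R^n$ such that*
$$f(S)=g(S)+\sum_{i\in S}w_ib_i$$
*is a central blossom for $\mathbf w$. The quadric is then unique, and is the ellipsoid $\sum_iw_i(y_i/w_i+b_i)^2=\mathrm{const}$.*

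The determination of which ellipsoids can occur belongs to Manecke and Sanyal (2022, Sec. 6.3), and we include a direct argument for completeness. To our knowledge, the closed formula for the polytopes and the following description of their cone are new.

**Theorem 11 (The cone of central blossoms)** *Let $n\ge3$ and $w_1\ge\dots\ge w_n$. Let $m_1,\dots,m_q$ be the multiplicities of the distinct values among $w_1,\dots,w_{n-2}$.*

*(a) The submodular central blossoms form an $n$-dimensional polyhedral cone with exactly $\prod_{h=1}^q(m_h+1)$ facets.*

*(b) Given rational $\mathbf w$ and $f([1]),\dots,f([n])$, it is coNP-complete to decide whether the unique central blossom with these values is submodular.*

For equal weights, the $n-1$ facets are the usual concavity conditions. For distinct weights there are $2^{n-2}$ facets, however close the weights are to each other.

## 5. Decomposing Blossom GSBPs into Extreme Points and Efficient Sampling

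The algorithms receive $\mathbf w$, an admissible $\boldsymbol\ell$, an evaluation oracle for a submodular $\boldsymbol\ell$-blossom $f$, and a point $\mathbf x\in B(f,\mathbf w)$. After sorting and relabeling, assume $x_1\ge\dots\ge x_n$. Write
$$\Sigma_k(\mathbf y)=\sum_{i\le k}w_iy_i,\qquad V_k=f([k]),\qquad \mathbf v=\mathbf e^{(1,\dots,n)}.$$
Since $V_0=0$ and $V_n=\Sigma_n(\mathbf x)$, the vector $\mathbf v$ is known after $n-1$ evaluations.

### 5.1. Algorithm for Decomposition

A set $J\subseteq[n-1]$ cuts $[n]$ into consecutive blocks, with a cut after each $k\in J$. Let $\pi_J$ list these blocks from left to right, reversing the order inside each block.

We use the line-search scheme of Grötschel et al. (1988). Reversed orders keep the residual point sorted, an idea found in special cases in Condon et al. (2009) and Yasutake et al. (2011). Lemma 6 removes the need for further evaluations.

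**Algorithm 1** Decomposition of a blossom GSBP

1. **init:** Evaluate $V_1,\dots,V_{n-1}$. Set $J=\emptyset$, $\mathbf y=\mathbf x$ and $\theta=1$. Obtain $\mathbf z=\mathbf e^{\pi_\emptyset}$ from $\mathbf v$ by adjacent swaps.
2. For all $k$, compute $d_k=V_k-\Sigma_k(\mathbf z)$ and $\Delta_k=\theta V_k-\Sigma_k(\mathbf y)$.
3. If all $d_k=0$, **output** $\mathbf z$ with coefficient $\theta$ and stop.
4. Choose $k$ minimizing $\Delta_k/d_k$ among the indices with $d_k>0$, and call the minimum $\gamma$. **Output** $\mathbf z$ with coefficient $\gamma$.
5. Set $\mathbf y\leftarrow\mathbf y-\gamma\mathbf z$, $\theta\leftarrow\theta-\gamma$ and $J\leftarrow J+k$. Update $\mathbf z$ to $\mathbf e^{\pi_J}$ by adjacent swaps, and return to Step 2.

**Theorem 12 (Correctness and running time of Algorithm 1)** *Algorithm 1 writes $\mathbf x$ as a convex combination of at most $n$ extreme points, using $n-1$ evaluations of $f$ and $O(n^2)$ further operations.*

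In Example 3, the distribution of $|[k]\cap R|$ is obtained from that of $|[k-1]\cap R|$ in $O(n)$ operations. The total time, including evaluations, is therefore $O(n^2)$.

**Example 4** In Example 3, take $g(m)=\min(m,1)$, $\mathbf w=(\frac12,\frac13,\frac14)$ and $\mathbf x=(\frac34,\frac34,\frac12)$. The algorithm visits the orderings $321$, $213$ and $123$, and returns
$$\mathbf x=\tfrac14\big(\tfrac12,\tfrac34,1\big)+\tfrac38\big(\tfrac23,1,\tfrac13\big)+\tfrac38\big(1,\tfrac12,\tfrac13\big).$$

**Theorem 13 (Optimality)** *Fix any $\mathbf w$ and any admissible $\boldsymbol\ell$. Some inputs require $n$ extreme points, and hence $\Omega(n^2)$ time to list their coordinates. Any deterministic algorithm that always outputs the coordinates of even one extreme point needs $n-1$ evaluations in the worst case.*

### 5.2. Efficient Sampling

An online learner needs only one sample per round. The equalizing algorithm of Condon et al. (2009) and Algorithm 2 of Saha (2020) merge blocks one after another. A single convex hull computation lets us jump to a random moment of this process.

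**Algorithm 2** Sampling an ordering

1. Draw $t$ uniformly from $[0,1]$.
2. Compute the least concave majorant of the points $\big(w([k]),\ \Sigma_k(\mathbf x)-tV_k\big)$, $0\le k\le n$. Its maximal linear pieces define a partition $P(t)$ of $[n]$ into consecutive blocks.
3. In each block, choose a circular shift of the increasing order with the probabilities in (3). **Output** the concatenation $\pi$.

**Theorem 14 (Sampling)** *Algorithm 2 satisfies $\mathbb E\,\mathbf e^\pi=\mathbf x$. After $\mathbf x$ is sorted, it uses $n-1$ evaluations and $O(n)$ operations.*

## 6. Conclusion and Future Works

Uniform face centers are constant on blocks only for cardinality-based polytopes and SMSPs. Weighted face centers lead exactly to the blossom GSBPs. In this class one extreme point determines all the others, and this yields an optimal decomposition algorithm.

**Future Works.** We do not know whether every blossom GSBP has an extended formulation of polynomial size. It would also be interesting to describe the extreme rays of the cone in Theorem 11, modulo its lineality space. For equal weights they correspond to the hypersimplices.

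## References

A. I. Bobenko, C. Mercat, and Yu. B. Suris. Linear and nonlinear theories of discrete analytic functions. Integrable structure and isomonodromic Green's function. *J. Reine Angew. Math.*, 583, 2005.

A. Condon, A. Deshpande, L. Hellerstein, and N. Wu. Algorithms for distributional and adversarial pipelined filter ordering problems. *ACM Trans. Algorithms*, 5(2), 2009.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

L. Hellerstein, Ö. Özkan, and L. Sellie. Max-throughput for (conservative) k-of-n testing. arXiv:1109.3401, 2011.

R. Hoeksma, B. Manthey, and M. Uetz. Efficient implementation of Carathéodory's theorem for the single machine scheduling polytope. *Discrete Appl. Math.*, 215:136–145, 2016.

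R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

T. Kletti, J.-M. Renders, and P. Loiseau. Pareto-optimal fairness-utility amortizations in rankings with a DBN exposure model. In *SIGIR*, 2022.

T. Lidbetter. Search and rescue in the face of uncertain threats. *European J. Oper. Res.*, 2020. arXiv:1902.05432.

S. Manecke and R. Sanyal. Inscribable fans I: Inscribed cones and virtual polytopes. arXiv:2012.07724, 2020.

S. Manecke and R. Sanyal. Inscribable fans II: Inscribed zonotopes, simplicial arrangements, and reflection groups. arXiv:2203.11062, 2022.

G. Owen. Multilinear extensions of games. *Management Science*, 18(5), 1972.

L. Ramshaw. Blossoms are polar forms. *Computer Aided Geometric Design*, 6(4), 1989.

A. Saha. Polytime decomposition of generalized submodular base polytopes with efficient sampling. In *ACML*, PMLR 129, 2020.

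D. Suehiro, K. Hatano, S. Kijima, E. Takimoto, and K. Nagano. Online prediction under submodular constraints. In *ALT*, 2012.

S. Yasutake, K. Hatano, S. Kijima, E. Takimoto, and M. Takeda. Online linear optimization over permutations. In *ISAAC*, 2011.

# Supplementary

## Appendix A. Supplement to Section 3

**Proof of Lemma 5.** Fix $i\ne j$ and write the interpolant as
$$F=F_0+F_iu_i+F_ju_j-Ku_iu_j,$$
where $F_0,F_i,F_j,K$ are multiaffine in the other variables. Evaluating these four polynomials at $\mathbf u^A$ gives
$$\kappa_{ij}(A)=K,\qquad \mu_i(A)=F_i-\ell_jK,\qquad \mu_j(A)=F_j-\ell_iK.\tag{5}$$
So (2) holds for all $A$ exactly when $F_i$ and $F_j$ agree at all corners of the box, that is, when $F_i=F_j$. This says that $F$ is invariant under exchanging $u_i$ and $u_j$. ∎

**Proof of Lemma 6.** By (1) and (2),
$$e_i^\pi-e_j^\pi=\mu_i(A)-\mu_j(A)+w_i\kappa=(r_i-\ell_j)\kappa,$$
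and $r_i-\ell_j>0$. The two update formulas are instances of (1). If $f$ is submodular, then $\kappa\ge0$, which gives the monotonicity.

Adjacent swaps connect all orderings. Hence $\mathbf e^\pi=\mathbf 0$ for one $\pi$ forces every $\mu_i(A)$ to vanish, so $f=0$. The map $f\mapsto\mathbf e^\pi$ is thus an injective linear map between spaces of dimension $n$. ∎

## Appendix B. Supplement to Section 4

**Proof of Lemma 7.** The numerators in (3) sum to $\sum_{j\in S}(r_j-\ell_j)=w(S)$, and admissibility makes them positive.

The identity is invariant under cyclic relabeling, so take $i=i_m$. The predecessor set of $i$ in $\pi_k$ is $C_k=A\cup\{i_k,\dots,i_{m-1}\}$, with $C_m=A$. For $C\not\ni i$, let $\phi(C)=f(C)-\ell_i\mu_i(C)$. For $j\notin C+i$, equations (1) and (2) give
$$r_j\mu_i(C)-\ell_j\mu_i(C+j)=w_j\big(\mu_i(C)+\ell_j\kappa_{ij}(C)\big)=w_j\big(\mu_j(C)+\ell_i\kappa_{ij}(C)\big)=\phi(C+j)-\phi(C).$$
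Since $C_k=C_{k+1}+i_k$, the sum telescopes:
$$\begin{aligned}
\sum_{k=1}^m(r_{i_{k-1}}-\ell_{i_k})\mu_i(C_k)
&=r_i\mu_i(C_1)-\ell_i\mu_i(C_m)+\sum_{k=1}^{m-1}\big(r_{i_k}\mu_i(C_{k+1})-\ell_{i_k}\mu_i(C_k)\big)\\
&=r_i\mu_i(C_1)-\ell_i\mu_i(C_m)+\phi(C_1)-\phi(C_m)\\
&=f(C_1)+w_i\mu_i(C_1)-f(A)\\
&=f(A\cup S)-f(A).\qquad\blacksquare
\end{aligned}$$

**Proof of Theorem 8.** (c)⇒(a). The orderings of an $m$-element set fall into $(m-1)!$ classes under circular shifts. By Lemma 7, (4) is a positive distribution, and conditioning on any one class gives the constant value (3) on the block. By Lemma 6 each $\mathbf e^\pi$ is nonincreasing along $\pi$. Hence the averages are nonincreasing from block to block.

(a)⇒(b) is immediate.

(b)⇒(c). Let $\lambda_{ij}=1-\lambda_{ji}\in(0,1)$ be the probability that $D_{\{i,j\}}$ puts $i$ first. Take a partition in which the block $\{i,j\}$ is preceded by exactly the elements of $A$. By (1), the two coordinates of its center are $\mu_i(A)-\lambda_{ji}w_j\kappa_{ij}(A)$ and $\mu_j(A)-\lambda_{ij}w_i\kappa_{ij}(A)$. They agree if and only if
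$$\mu_i(A)-\mu_j(A)=t_{ij}\,\kappa_{ij}(A),\qquad t_{ij}:=\lambda_{ji}w_j-\lambda_{ij}w_i.\tag{6}$$
Note that $t_{ji}=-t_{ij}$ and $t_{ij}<w_j$.

Let $H=\sum_Th_T\prod_{k\in T}u_k$ be the interpolant of $f$ for $\boldsymbol\ell=\mathbf 0$. Substituting (5) into (6) and comparing coefficients gives
$$h_{T+i}-h_{T+j}=-t_{ij}\,h_{T+i+j}\qquad(i,j\notin T).\tag{7}$$
If $H$ is affine, all $\kappa_{ij}$ vanish, and (2) holds with the admissible vector $\boldsymbol\ell=\mathbf 0$. Otherwise let $d\ge2$ be the degree of $H$. We claim that $t_{ij}+t_{jk}+t_{ki}=0$ for distinct $i,j,k$.

- If $d=n$, take $T=[n]\setminus\{i,j\}$ in (7). This gives $t_{ij}=(h_{[n]\setminus\{i\}}-h_{[n]\setminus\{j\}})/h_{[n]}$, and the claim follows.
- If $d<n$, then (7) with $|T|=d-1$ shows that all coefficients of degree $d$ have a common value $h\ne0$. Choose $T$ of size $d-2\le n-3$ avoiding $i,j,k$. Adding (7) for the pairs $ij$, $jk$ and $ki$ gives $(t_{ij}+t_{jk}+t_{ki})h=0$.

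Set $\ell_1=0$ and $\ell_i=t_{i1}$ for $i>1$. By the claim, $t_{ij}=\ell_i-\ell_j$, so $f$ is an $\boldsymbol\ell$-blossom by Lemma 5. Finally, $t_{ij}<w_j$ says that $\ell_i<r_j$. ∎

For the uniform rule, $t_{ij}=(w_j-w_i)/2$. Thus (6) and Lemma 5 prove the following statement, which we use twice.

**(∗)** *The uniform face centers are constant on blocks of size two if and only if $f$ is a central blossom.*

**Proof of Theorem 9.** Suppose $B(f,\mathbf w)$ is partition-respecting. By (∗), $f$ is a central blossom, with interpolant $F=\sum_da_ds_d$. If all weights are equal, then $f$ depends only on $|S|$, and submodularity means concavity. This is (i).

Otherwise choose $i,j$ with $w_i\ne w_j$. We show that $\deg F\le2$, which is automatic for $n=2$. Take a third index $k$ and a set $A$ avoiding $i,j,k$. Fix the other $n-3$ variables at their values in $\mathbf u^A$. Then $F$ becomes $b_0+b_1s_1+b_2s_2+b_3s_3$ in the variables $u_i,u_j,u_k$.

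If the block $\{i,j,k\}$ is preceded by $A$, then
$$e_i^\pi=b_1+b_2(u_j+u_k)+b_3u_ju_k.$$
Here $u_j=w_j/2$ if $j$ precedes $i$ and $u_j=-w_j/2$ otherwise, and likewise for $u_k$. In a uniform ordering each sign has mean zero, and the two signs agree with probability $2/3$. Computing in the same way for $j$, the center has coordinates
$$c_i=b_1+\frac{b_3w_jw_k}{12},\qquad c_j=b_1+\frac{b_3w_iw_k}{12}.$$
Since $c_i=c_j$, we get $b_3=0$.

But $b_3$ is the value of $\sum_{d\ge3}a_ds_{d-3}$ at the fixed $n-3$ variables. As $A$ was arbitrary, this multiaffine polynomial vanishes at all corners of a box. Hence $a_d=0$ for $d\ge3$, and the formulas in Example 2 give (ii).

Conversely, both families are blossom GSBPs, so Lemma 6 gives monotonicity between blocks. In case (i), constancy on blocks follows by symmetry. In case (ii), consider a block $S$ preceded by $A$. Each other member of $S$ precedes $i\in S$ with probability $1/2$. So $c_i=\alpha-\beta(2w(A)+w(S))$, which does not depend on $i$. ∎

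## Appendix C. Supplement to Section 4.1

**Proof of Theorem 10.** Let the polynomial $Q$ define a quadric through the extreme points. Let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear form of its quadratic part, and let $\chi_1,\dots,\chi_n$ be the unit vectors.

*Step 1: $Q$ can be written in diagonal form.* For distinct $i,j,k,l$, consider four orderings that begin with $ijkl$, $jikl$, $ijlk$ and $jilk$, and agree afterwards. Their extreme points form a parallelogram. By strict submodularity, its sides are nonzero multiples of $\chi_i-\chi_j$ and $\chi_k-\chi_l$. The alternating sum of $Q$ over its corners gives
$$\langle\chi_i-\chi_j,\ \chi_k-\chi_l\rangle=0.$$
Therefore $\alpha_i:=\langle\chi_i-\chi_j,\chi_i-\chi_k\rangle$ does not depend on the choice of distinct $j,k\ne i$. For $n=3$ this holds by symmetry of the form.

Writing $\chi_i-\chi_j=(\chi_i-\chi_k)+(\chi_k-\chi_j)$ gives $\langle\chi_i-\chi_j,\chi_i-\chi_j\rangle=\alpha_i+\alpha_j$. So the form agrees with $\sum_i\alpha_iy_iy_i'$ on the basis $\{\chi_1-\chi_j:j>1\}$ of the direction space of the hyperplane. On the hyperplane we may thus write
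$$Q(\mathbf y)=\sum_i(\alpha_iy_i^2+2b_iy_i)+c.$$

*Step 2: the coefficients $\alpha_i$ have a common sign.* Let $\mathbf m$ be the midpoint of two extreme points related by an adjacent swap of $i$ and $j$. Their difference is a nonzero multiple of $\chi_i-\chi_j$. So $Q$ takes equal values at them if and only if
$$\alpha_im_i+b_i=\alpha_jm_j+b_j.\tag{8}$$
Apply (8) once when nothing precedes the pair, and once when a single element $k$ precedes it. By strict submodularity, both $m_i$ and $m_j$ are strictly smaller in the second case. Subtracting shows that $\alpha_i$ is a positive multiple of $\alpha_j$, with the multiple determined by $g$.

If all $\alpha_i$ vanished, (8) would make all $b_i$ equal. Then $Q$ would be constant on the hyperplane, and hence zero on it. So, changing the sign of $Q$ if necessary, all $\alpha_i>0$.

The $\alpha_i$ are determined up to a common factor. Given them, (8) determines the $b_i$ up to a common additive constant, which is absorbed by $c$ on the hyperplane. Any extreme point then determines $c$. The quadric is therefore unique.

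*Step 3: the blossom.* Put $w_i=1/\alpha_i$. The substitution $x_i=y_i/w_i+b_i$ maps the extreme points of $B(g,\mathbf 1)$ to those of $B(f,\mathbf w)$. Under it, (8) says that uniform centers are constant on blocks of size two. By (∗), $f$ is a central blossom.

Conversely, if $f$ is a central blossom, then (∗) gives (8) with $\alpha_i=1/w_i$. So $\sum_iw_i(y_i/w_i+b_i)^2$ is unchanged by adjacent swaps, and is constant on all extreme points. ∎

**Proof of Theorem 11.** (a) Let $m=n-2$. For a central blossom with interpolant $\sum_da_ds_d$, put $K=-\sum_{d\ge2}a_ds_{d-2}$, a symmetric multiaffine polynomial in $m$ variables. The pair $(a_1,K)$ is arbitrary, and parametrizes the central blossoms linearly and bijectively.

By (5), $f$ is submodular exactly when $K\ge0$ at the corners of every box $\prod_{k\ne i,j}[-w_k/2,w_k/2]$. A multiaffine polynomial is nonnegative on a box if and only if it is nonnegative at the corners. After permuting coordinates, each of these boxes lies inside
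$$U=\prod_{k=1}^m[-w_k/2,w_k/2].$$
So the cone is defined by the inequalities $K(\mathbf u)\ge0$ at the corners of $U$. Corners that are permutations of each other give the same inequality, which leaves $\prod_h(m_h+1)$ inequalities. The choice $K=1$ satisfies all of them strictly, so the cone has dimension $n$.

It remains to show that none of them is redundant. Let $p_{\mathbf u}(\tau)=\prod_{k=1}^m(1+\sqrt{-1}\,\tau u_k)$. For real $\tau$, the modulus $|p_{\mathbf u}(\tau)|$ is the same at all corners $\mathbf u$. Fix a corner $\mathbf u^*$ and define
$$K^*(\mathbf u)=\sum_{\tau=1}^m\Big(|p_{\mathbf u^*}(\tau)|^2-\operatorname{Re}\big(p_{\mathbf u}(\tau)\,\overline{p_{\mathbf u^*}(\tau)}\big)\Big).$$
This is a real symmetric multiaffine polynomial in $\mathbf u$. At a corner it equals
$$\tfrac12\sum_{\tau=1}^m|p_{\mathbf u}(\tau)-p_{\mathbf u^*}(\tau)|^2.$$
Both $p_{\mathbf u}$ and $p_{\mathbf u^*}$ have degree $m$, and they agree at $\tau=0$. So this sum vanishes exactly when $p_{\mathbf u}=p_{\mathbf u^*}$, that is, when $\mathbf u$ is a permutation of $\mathbf u^*$. For small $\varepsilon>0$, the polynomial $K^*-\varepsilon$ therefore violates the inequality of $\mathbf u^*$ and no other.

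(b) By Lemma 6, the given values determine a unique central blossom. Its coefficients solve a rational linear system whose entries are computable in polynomial time. We can therefore pass between values and coefficients in polynomial time. A corner of $U$ with $K<0$ certifies that $f$ is not submodular, so the problem is in coNP.

For hardness, take an instance $z_1\ge\dots\ge z_m\ge1$, $m\ge2$, of the NP-complete problem PARTITION (Karp, 1972). It asks whether some signed sum $\sum_k\pm z_k$ of these integers is zero. Set
$$\mathbf w=(2z_1,\dots,2z_m,2,2),\qquad a_1=0,\qquad K=2s_2+\sum_kz_k^2-\tfrac12.$$
At the corners of $U$ we have $K=(\sum_k\pm z_k)^2-\frac12$. Thus $f$ is submodular if and only if no signed sum is zero. ∎

## Appendix D. Supplement to Section 5

**Proof of Theorem 12.** At all times, $\mathbf x-\mathbf y$ is the weighted sum of the points output so far, and their coefficients sum to $1-\theta$. We show that the following hold at every visit to Step 2.

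1. $\theta\ge0$, and all $\Delta_k\ge0$, with $\Delta_k=0$ for $k\in J\cup\{0,n\}$.
2. $\mathbf y$ is nonincreasing on each block.

Both hold initially, because $\mathbf x$ is sorted and lies in $B(f,\mathbf w)$. Assume they hold at some visit.

Since $\mathbf z\in B(f,\mathbf w)$, all $d_k\ge0$. For $k\in J\cup\{0,n\}$, the set $[k]$ is an initial segment of $\pi_J$, so $d_k=0$. As $\pi_J$ reverses each block, Lemma 6 shows that $\mathbf z$ is nondecreasing on each block.

Hence $\mathbf y-\theta\mathbf z$ is nonincreasing on each block. Its weighted prefix sums are $\Sigma_k(\mathbf y-\theta\mathbf z)=\theta d_k-\Delta_k$, and they vanish at the ends of the blocks. A nonincreasing sequence with weighted sum zero has nonnegative weighted prefix sums. Therefore
$$0\le\Delta_k\le\theta d_k\qquad\text{for all }k.\tag{9}$$

If all $d_k=0$, then (9) gives $\Sigma_k(\mathbf y-\theta\mathbf z)=0$ for all $k$. So $\mathbf y=\theta\mathbf z$, and Step 3 completes a convex decomposition.

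Otherwise (9) gives $0\le\gamma\le\theta$. Step 5 replaces each $\Delta_k$ by $\Delta_k-\gamma d_k\ge0$, and this is zero at the old cuts and at the new one. Also, $\mathbf y-\gamma\mathbf z$ is nonincreasing on each old block, and hence on each new block. Both invariants persist.

Each execution of Step 5 adds a new element to $J$, so at most $n$ points are output. Apart from swaps, each round costs $O(n)$ operations.

The initial reversal takes $\binom n2$ swaps. Splitting a block into parts of sizes $p$ and $p'$ moves one reversed part past the other, which takes $pp'$ swaps. Each pair of elements is separated at most once, so all splits together take at most $\binom n2$ swaps. By Lemma 6, a swap costs $O(1)$ operations and no evaluation. ∎

**Proof of Theorem 13.** Let $f$ be the $\boldsymbol\ell$-blossom with interpolant $a_0-s_2$. By (5), all $\kappa_{ij}(A)=1$, so the swap directions show that $B(f,\mathbf w)$ has dimension $n-1$. The convex hulls of sets of at most $n-1$ extreme points are finitely many and have smaller dimension. Some point therefore requires $n$ extreme points.

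Now take $\mathbf x$ in the relative interior. Suppose an algorithm makes at most $n-2$ evaluations on $(f,\mathbf x)$ and outputs an extreme point $\mathbf z$. The $\boldsymbol\ell$-blossoms form a space of dimension $n$. So some nonzero $\boldsymbol\ell$-blossom $h$ vanishes on $[n]$ and on all queried sets.

For small $\varepsilon$, the function $f+\varepsilon h$ is submodular and its polytope contains $\mathbf x$. The algorithm receives the same answers and again outputs $\mathbf z$. The extreme points are now $\mathbf e^\pi(f)+\varepsilon\,\mathbf e^\pi(h)$, and every $\mathbf e^\pi(h)$ is nonzero by Lemma 6. For all but finitely many $\varepsilon$, none of them equals $\mathbf z$. This is a contradiction. ∎

**Proof of Theorem 14.** For a partition $P$ into consecutive blocks, let $M_P$ replace each coordinate by the $\mathbf w$-weighted average over its block. On a block $S$ preceded by $A$, the vector $M_P\mathbf v$ has the value $(f(A\cup S)-f(A))/w(S)$. By Lemma 7,
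$$\mathbb E[\mathbf e^\pi\mid t]=M_{P(t)}\mathbf v.$$

Let $z_i(t)$ be the slope of the majorant between the abscissas $w([i-1])$ and $w([i])$. The majorant passes through the data points at the ends of its linear pieces, so
$$\mathbf z(t)=M_{P(t)}(\mathbf x-t\mathbf v).$$
At each abscissa, the majorant is a maximum of finitely many affine functions of $t$. Hence $\mathbf z(t)$ is continuous. The partition $P(t)$ is determined by the signs of finitely many affine functions of $t$, so it is locally constant outside a finite set. Outside that set, $\mathbf z'(t)=-M_{P(t)}\mathbf v$.

Since $\mathbf x$ is sorted, $\mathbf z(0)=\mathbf x$. At $t=1$, all data points have height at most zero and the two endpoints have height zero, so $\mathbf z(1)=\mathbf 0$. Therefore
$$\mathbf x=\mathbf z(0)-\mathbf z(1)=\int_0^1M_{P(t)}\mathbf v\,dt=\mathbb E\,\mathbf e^\pi.$$

The abscissas are already sorted, so one stack scan computes the majorant in $O(n)$ operations. Choosing the shifts also takes $O(n)$ operations. ∎
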